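# Moreau–Yosida regularization of Lagrangian-dual functions for smooth convex conic programs without second-order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex programs with $m$ linear coupling constraints and a cone constraint. The data are of class $C^\infty$, the cone is semialgebraic, and the set defined by the cone constraint is bounded and has a Slater point. We prove that the Moreau–Yosida regularization $\eta$ of the Lagrangian-dual function has a second-order directional expansion at every point, and that the dual function and the optimal value function are twice epi-differentiable. No second-order sufficient condition, constant rank condition, strict complementarity or uniqueness of solutions is assumed. The proof rests on a curve selection theorem for smooth convex inequalities. No finite order of smoothness suffices for this class of problems, and $\nabla\eta$ need not be semismooth. Nevertheless, under a dual error bound, a method that eventually uses at most $2m$ exact evaluations of $(\eta,\nabla\eta)$ per iteration converges globally and Q-superlinearly. The error bound is automatic for strictly feasible programs with ordinary inequality constraints.

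**Keywords** Lagrangian dual · Moreau–Yosida regularization · Twice epi-differentiability · Curve selection · Superlinear convergence

**Mathematics Subject Classification** 90C25 · 90C31 · 49J52 · 14P10

## 1 Introduction

The subject of this paper is the convex conic program

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & G(x)\preceq 0,\\ & Ax=a,\qquad x\in\mathbb R^n.\end{array}\tag{1}$$

Here $b\preceq b'$ means $b'-b\in K$, where $K\subset\mathbb R^l$ is a closed convex cone with nonempty interior. The function $f$ is convex, the mapping $G$ is convex with respect to $K$, and $A\in\mathbb R^{m\times n}$ has rank $m\ge1$. The choice $K=\mathbb R^l_+$ gives ordinary convex programs, among them multi-stage stochastic programs in which $Ax=a$ expresses nonanticipativity. Other choices give convex nonlinear semidefinite and second-order cone programs.

Let $\mathcal F:=\{x:G(x)\preceq0\}$ be nonempty and bounded. Relaxing $Ax=a$ gives the Lagrangian-dual function

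$$\varphi(v)=\max_{x\in\mathcal F}\{v^T(Ax-a)-f(x)\}.\tag{2}$$

For a symmetric positive definite matrix $M$, its Moreau–Yosida regularization is

$$\eta(v)=\min_{w\in\mathbb R^m}\Big\{\varphi(w)+\tfrac12\|w-v\|_M^2\Big\}.\tag{3}$$

The functions $\varphi$ and $\eta$ have the same minimizers and the same infimum, and $g:=\nabla\eta$ is Lipschitz with modulus $\|M\|$. Exchanging the minimum and the maximum, as in [19, Proposition 1], gives

$$\eta(v)=\max_{x\in\mathcal F}\Big\{v^T(Ax-a)-\tfrac12\|Ax-a\|^2_{M^{-1}}-f(x)\Big\},\tag{4}$$

and $g(v)=Ax-a$ for every maximizer $x$. Also, $\varphi$ is the conjugate of the optimal value function

$$h(y)=\min\{f(x):x\in\mathcal F,\ Ax=a+y\}.\tag{5}$$

The generalized Newton method of Fukushima and Qi [14] minimizes $\eta$ superlinearly when $g$ is semismooth and BD-regular at the solution. This prompted a search for conditions that guarantee these properties [19–21]. For $K=\mathbb R^l_+$ and $C^2$ data, Meng [19] showed that $\eta$ is piecewise $C^2$, so that $g$ is semismooth. That result needs the Mangasarian–Fromovitz condition, a weakened constant rank condition (GAIPCQ), and the strong second-order sufficient condition for (4). BD-regularity needs a further condition on the constraint gradients. These hypotheses exclude multiple solutions and flat directions of the subproblem. We ask how much second-order structure $\eta$ has when they are dropped, and whether it is enough for superlinear convergence.

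General sensitivity theory does not answer this question. It expands value functions to second order for second-order regular cones, under second-order sufficient conditions or quadratic growth [5–7]. The calculus of twice epi-differentiability based on parabolic regularity [11, 22] treats compositions, whereas $h$ is an infimal projection. If all the data are semialgebraic or analytic, then $g$ is tame and hence semismooth [4], but this argument is not available for merely smooth data.

The closest result that we know for smooth data without a growth condition is due to Kiselman [18]. He proved that the planar shadow of a convex body in $\mathbb R^3$ with a $C^{2,1}$ boundary has a twice differentiable boundary. Sedykh [27] showed that twice differentiability can fail in higher dimension, even for $C^\infty$ bodies.

Our results are the following. Suppose that $f$ and $G$ are $C^\infty$, that $K$ is semialgebraic, and that the bounded set $\mathcal F$ has a Slater point.

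- The function $\eta$ has a second-order directional expansion at every point, $g$ is directionally differentiable, and $\varphi$ and $h$ are twice epi-differentiable (Theorem 2). If (1) is strictly feasible, then $h$ has a second-order directional derivative at $0$, possibly $+\infty$, in every direction (Theorem 3).
- The class $C^\infty$ cannot be replaced by $C^k$ for any finite $k$ (Proposition 1). Directional differentiability cannot be improved to semismoothness (Example 1).
- Under a dual error bound, a method with a fixed matrix $M$ and exact solutions of (4) converges globally and Q-superlinearly, even if the dual solution is not unique (Theorem 4). For $K=\mathbb R^l_+$, strict feasibility implies the error bound (Proposition 2).

The main tool is Theorem 1. It extends the curve selection lemma of semialgebraic geometry, in an approximate form, to $C^\infty$ convex inequalities.

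Section 2 collects the facts that we use. Section 3 proves the selection theorem and the expansions and gives the counterexamples. Section 4 treats superlinear convergence, and Sect. 5 concludes.

## 2 Preliminaries

We write $b\prec b'$ if $b'-b\in\operatorname{int}K$. Fix $e\succ0$, scaled so that $b\preceq\|b\|e$ for all $b\in\mathbb R^l$.

**Definition 1** The mapping $G$ is *$K$-convex* if $G((1-\lambda)x+\lambda x')\preceq(1-\lambda)G(x)+\lambda G(x')$ for all $x,x'$ and all $\lambda\in[0,1]$.

Since $K$ is closed, a differentiable $K$-convex mapping satisfies

$$G(x')\succeq G(x)+G'(x)(x'-x).\tag{6}$$

**Definition 2** A proper closed convex function $\psi$ is *twice epi-differentiable* at $x$ for $u\in\partial\psi(x)$ if the quotients
$$\psi_t(d):=t^{-2}\big[\psi(x+td)-\psi(x)-tu^Td\big]$$
epi-converge as $t\downarrow0$.

For $S\succ0$, define the seminorm
$$|b|_S:=\min\{\lambda\ge0:-\lambda S\preceq b\preceq\lambda S\}.$$

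**Lemma 1** *Let $S,S'\succ0$.*

(i) *If $S\succeq te$ with $t>0$, then $|b|_S\le\|b\|/t$. If $0\preceq b\preceq S$, then $|b|_S\le1$. If $S\preceq cS'$, then $|b|_{S'}\le c|b|_S$.*

(ii) *For each $N$ there is a constant $C_N$, depending only on $N$, with the following property. If $\big|\sum_{j=0}^N\sigma^jb_j\big|_S\le c$ for all $\sigma\in[0,\sigma_0]$, then $|b_j|_S\le C_Nc\,\sigma_0^{-j}$ for all $j$.*

*Proof* Part (i) follows from the definition. For (ii), Lagrange interpolation expresses $\sigma_0^jb_j$ as a fixed linear combination of the values of the polynomial at the points $i\sigma_0/N$, $i=0,\dots,N$. □

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function or a family of sets is semialgebraic if its graph is. We use the following standard facts [3, 12].

- Sets and functions obtained from semialgebraic ones by quantifiers, infima and suprema are semialgebraic.
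- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic subset of $(0,\infty)$ that accumulates at $0$ contains an interval $(0,t_0)$.
- Near $0$, a semialgebraic function $\rho:(0,t_0)\to[0,\infty]$ is identically $0$, identically $\infty$, or asymptotic to $ct^\gamma$ with $c>0$ and $\gamma$ rational.

The last fact immediately gives the next lemma.

**Lemma 2** *Let $\rho:(0,t_0)\to[0,\infty]$ be semialgebraic and let $t_k\downarrow0$.*

(i) *If $\rho(t_k)=O(t_k^{-\beta})$ for every $\beta>0$, then $\rho$ is bounded near $0$.*

(ii) *If $\rho(t_k)\to0$, then $\rho(t)<t^\gamma$ for some $\gamma>0$ and all small $t$.*

## 3 Second-order expansion of η and directional differentiability of g

The functions $\varphi$, $\eta$ and $h$ will be studied under two assumptions.

**Assumption 1** The cone $K$ is semialgebraic, and $f$ and $G$ are of class $C^\infty$.

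**Assumption 2** The set $\mathcal F$ is bounded, and $G(x^0)\prec0$ for some $x^0$.

We call (1) *strictly feasible* if $x^0$ can be chosen with $Ax^0=a$.

For polynomial data, difference quotients cannot oscillate, because they are semialgebraic in the step size $t$. For smooth data, one would like to replace $G$ by a Taylor polynomial at a solution $\bar x$. This is legitimate within distance $t^\alpha$ of $\bar x$, for any $\alpha>0$. Without a growth condition, however, the perturbed solutions can approach $\bar x$ more slowly than every power of $t$. The following theorem shows that, under convexity, such a slow sequence can be exchanged for a fast curve.

**Theorem 1** *Let $K$ be semialgebraic, let $G$ be $K$-convex and of class $C^\infty$, and let $\{X_t\}_{t>0}$ be a semialgebraic family of convex subsets of $\mathbb R^n$. Suppose that*
$$t_k\downarrow0,\qquad x^k\to\bar x,\qquad x^k\in X_{t_k},\qquad G(x^k)\preceq0.$$
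*Then, for every $\theta\in(0,1)$ and every integer $\nu\ge1$, there is $\gamma>0$ such that for all small $t>0$ some $x(t)\in X_t$ satisfies*
$$\|x(t)-\bar x\|\le t^\gamma,\qquad G\big(\bar x+\theta(x(t)-\bar x)\big)\preceq t^\nu e.\tag{7}$$

The proof occupies the next two subsections. It borrows two devices. Controlling all Taylor coefficients by finitely many through the Hilbert basis theorem is the idea behind Bautin ideals [13]. Comparing a convex function at different scales through its Taylor polynomial is familiar from the theory of convex hypersurfaces of finite type [8].

### 3.1 Estimates along a feasible sequence

Assume the hypotheses of Theorem 1. Translate so that $\bar x=0$, and assume $\|x^k\|\le1$. After taking $t^{\nu+1}$ as the new parameter of the family, it suffices to prove (7) with $3te$ in place of $t^\nu e$. Below, $t$ is always sufficiently small, and $C$ denotes constants that do not depend on $t$ or on the points involved.

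Write $G=D-s$, where
$$s(x):=-G(0)-G'(0)x,\qquad D(x):=G(x)-G(0)-G'(0)x.$$
Then $s$ is affine, $s(0)\succeq0$, and $D(x^k)\preceq s(x^k)$. The mapping $D$ is $K$-convex with $D(0)=0$, so by (6),
$$0\preceq D(\sigma x)\preceq\sigma D(x),\qquad 0\le\sigma\le1.\tag{8}$$

Let $D_j$ be the homogeneous term of degree $j\ge2$ in the Taylor series of $D$ at $0$, and put $T_N:=D_2+\dots+D_N$. By the Hilbert basis theorem, the submodule of $\mathbb R[x]^l$ generated by all the $D_j$ is generated by $D_2,\dots,D_J$ for some $J\ge2$. Each $D_j$ is thus a combination of $D_2,\dots,D_J$ with scalar polynomial coefficients. Hence there are constants $c_j$ such that
$$|D_j(x)|_S\le c_j\max_{2\le i\le J}|D_i(x)|_S\qquad\text{for all }\|x\|\le1,\ S\succ0.\tag{9}$$

Define
$$B_t:=\{x\in X_t:\|x\|\le1,\ s(x)\succeq0\},\qquad \mu_t(x):=\max_{2\le i\le J}|D_i(x)|_{s(x)+te}\quad(x\in B_t).$$
Both are semialgebraic, and $x^k\in B_{t_k}$. The next lemma collects the slow directions of the sequence in a subspace that depends semialgebraically on $t$.

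**Lemma 3** *There are $r\ge0$, $L\ge1$ and semialgebraic curves $u^1,\dots,u^r$, defined for small $t$, that satisfy*
$$u^i(t)\in B_t,\qquad \mu_t(u^i(t))\le L,\qquad \operatorname{dist}\big(u^i(t),\operatorname{span}\{u^j(t):j<i\}\big)\ge1/L,\tag{10}$$
*and have the following property. With $E_t:=\operatorname{span}\{u^1(t),\dots,u^r(t)\}$, there is a rational $\alpha>0$ such that $\operatorname{dist}(x^k,E_{t_k})\le t_k^\alpha$ for infinitely many $k$.*

*Proof* We first show that $\mu_{t_k}(x^k)=O(t_k^{-\beta})$ for every $\beta>0$. Put $S_k:=s(x^k)+t_ke$ and $\sigma_k:=t_k^{\beta/J}$, and choose $N\ge J$ with $N\beta\ge J$. Let $0\le\sigma\le\sigma_k$. By (8), $0\preceq D(\sigma x^k)\preceq S_k$. By Taylor's theorem, $\|D(\sigma x^k)-T_N(\sigma x^k)\|\le Ct_k$. Therefore $|T_N(\sigma x^k)|_{S_k}\le C$. Lemma 1(ii) gives
$$|D_i(x^k)|_{S_k}\le C\sigma_k^{-i}\le Ct_k^{-\beta},\qquad i\le J,$$
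as claimed.

Now let $r\le n$ be maximal such that curves satisfying (10) exist for some $L$. Suppose that the last assertion of the lemma fails. Then, for every $\beta>0$, we have $\operatorname{dist}(x^k,E_{t_k})>t_k^\beta$ for all large $k$. Consequently the semialgebraic function
$$\rho(t):=\inf_{x\in B_t\setminus E_t}\max\Big\{\mu_t(x),\ \frac1{\operatorname{dist}(x,E_t)}\Big\}$$
satisfies $\rho(t_k)=O(t_k^{-\beta})$ for every $\beta>0$. By Lemma 2(i), it is bounded near $0$. A semialgebraic selection then provides a curve $u^{r+1}$ that satisfies (10) with a larger $L$. This contradicts the maximality of $r$. □

We pass to the subsequence given by Lemma 3. Fix $N\ge2$ with $N\alpha>1$ and put $T:=T_N$. Then
$$\|D(z)-T(z)\|\le t/2,\qquad\|D'(z)-T'(z)\|\le t/2\qquad\text{for }\|z\|\le t^\alpha.\tag{11}$$
If $r\ge1$, we set
$$u(t):=\frac1r\sum_{i=1}^ru^i(t)\in X_t\cap E_t,\qquad U_t:=s(u(t))+te.$$
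Since $s$ is affine, $U_t\succeq te$ and $rU_t\succeq s(u^i(t))+te$ for each $i$.

**Lemma 4** *Let $r\ge1$.*

(i) *For each $\beta>0$ there is $C_\beta$ such that $D(w)\preceq C_\beta\|w\|^2U_t$ whenever $w\in E_t$ and $\|w\|\le t^\beta$.*

(ii) *$D(\sigma z)\preceq C\sigma^2(D(z)+te)$ whenever $\|z\|\le t^\alpha$ and $0\le\sigma\le2$.*

(iii) *$|D'(z)w|_{D(z)+U_t}\le C\|w\|$ whenever $\|z\|\le t^\alpha$ and $w\in E_t$.*

*Proof* (i) The vectors $u^i=u^i(t)$ have norm at most $1$ and Gram determinant at least $L^{-2r}$. So $w=\frac1r\sum_i\lambda_iu^i$ with $|\lambda_i|\le C\|w\|$, and $D(w)\preceq\frac1r\sum_iD(\lambda_iu^i)$. Choose $N'\ge2$ with $(N'-1)\beta\ge1$ and expand:
$$D(\lambda_iu^i)=\sum_{j=2}^{N'}\lambda_i^jD_j(u^i)+O(\|w\|^{N'+1}).$$
By (9) and (10), $|D_j(u^i)|_{U_t}\le rc_jL$. The remainder has Euclidean norm $O(t\|w\|^2)$. Hence $|D(\lambda_iu^i)|_{U_t}\le C_\beta\|w\|^2$, which proves (i).

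(ii) Let $S:=D(z)+te$. By (8) and (11), $|T(\sigma z)|_S\le2$ for $0\le\sigma\le1$. Lemma 1(ii) gives $|D_j(z)|_S\le C$ for $2\le j\le N$. Hence $|T(\sigma z)|_S\le C\sigma^2$ for $0\le\sigma\le2$. In the same range, $\|D(\sigma z)-T(\sigma z)\|\le C\sigma^2t$. This proves (ii).

(iii) Let $w\in E_t$ with $\|w\|=1$, let $\beta>0$, and put $\sigma:=t^\beta/2$. By (6), convexity, (i) and (ii),
$$\pm\sigma D'(z)w\preceq D(z\pm\sigma w)\preceq\tfrac12D(2z)+\tfrac12D(\pm2\sigma w)\preceq C'_\beta\,(D(z)+U_t).$$
Let $\tilde\rho(t)$ be the supremum of $|D'(z)w|_{D(z)+U_t}$ over $\|z\|\le t^\alpha$ and unit vectors $w\in E_t$. We have shown that $\tilde\rho(t)=O(t^{-\beta})$ for every $\beta>0$.

Let $\rho(t)$ be the same supremum with $T$ in place of $D$. By (11),
$$\tfrac12(D(z)+U_t)\preceq T(z)+U_t\preceq\tfrac32(D(z)+U_t).$$
Together with the bound on $D'-T'$, this gives $\rho\le2\tilde\rho+1$ and $\tilde\rho\le\frac32\rho+1$. The function $\rho$ is semialgebraic, so it is bounded by Lemma 2(i). Hence $\tilde\rho$ is bounded as well. □

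### 3.2 Curve selection for smooth convex inequalities

*Proof of Theorem 1* Suppose first that $r=0$, so that $\|x^k\|\le t_k^\alpha$. By (11), the semialgebraic system
$$x\in X_t,\qquad\|x\|\le t^\alpha,\qquad T(x)\preceq s(x)+te$$
is solvable for $t=t_k$. It is therefore solvable for all small $t$. Any solution satisfies $G(x)\preceq2te$. Since $G(0)\preceq0$, it also satisfies $G(\theta x)\preceq2te$, and we are done.

Now let $r\ge1$. Write $x^k=z^k+w^k$, where $w^k$ is the projection of $x^k$ onto $E_{t_k}$. Then $\|z^k\|\le t_k^\alpha$ and $w^k\to0$. Put $\delta_k:=C\|w^k\|$, where $C\ge1$ is a constant for which Lemma 4(iii) holds. By (6),
$$s(x^k)\succeq D(x^k)\succeq D(z^k)+D'(z^k)w^k\succeq(1-\delta_k)D(z^k)-\delta_kU_{t_k}.$$
By (11), for large $k$ the tuple $(t_k,z^k,w^k,\delta_k)$ solves the semialgebraic system
$$\begin{gathered}\|z\|\le t^\alpha,\qquad w\in E_t,\qquad\|w\|\le\delta\le1,\qquad z+w\in X_t,\\(1-\delta)T(z)\preceq s(z+w)+\delta U_t+te.\end{gathered}\tag{12}$$

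Apply Lemma 2(ii) to the infimum of those $\delta$ for which (12) is solvable at a given $t$. We obtain $\beta>0$ such that, with $\sigma:=t^\beta$, the system has a solution with $\delta\le\sigma^2$ for every small $t$. By (11), this solution satisfies
$$(1-\sigma^2)D(z)\preceq s(z+w)+\sigma^2U_t+2te.\tag{13}$$

We now mix it with $u(t)$. The mixing gains a slack of order $\sigma$ and creates errors of order only $\sigma^2$. Define
$$x:=(1-\sigma)(z+w)+\sigma u(t)\in X_t,\qquad\lambda:=\theta(1-\sigma).$$
Then $\|x\|\le t^\alpha+2\sigma$, which gives the first part of (7). Moreover,
$$\theta x=\lambda(1-\sigma)z+\frac{1-\theta}2\Big(\frac{2\lambda\sigma}{1-\theta}z\Big)+\frac{1-\theta}2w',\qquad w':=\frac{2(\lambda w+\theta\sigma u(t))}{1-\theta}\in E_t.$$
The three weights add up to at most $1$, and $\|w'\|\le4\sigma/(1-\theta)\le t^{\beta/2}$. By convexity, $D(0)=0$, and parts (i) and (ii) of Lemma 4,
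$$D(\theta x)\preceq\big[\lambda(1-\sigma)+C\sigma^2\big]D(z)+C\sigma^2U_t.$$
For small $t$, the bracket is at most $\lambda(1-\sigma^2)$, and $(C+1)\sigma^2\le\theta\sigma$. Hence (13) yields
$$D(\theta x)\preceq\lambda s(z+w)+\theta\sigma U_t+2te\preceq\theta s(x)+3te.$$
Finally, $s(\theta x)=\theta s(x)+(1-\theta)s(0)\succeq\theta s(x)$. Therefore $G(\theta x)\preceq3te$. □

### 3.3 Second-order expansions of η, φ and h

To include the objective, we apply Theorem 1 to the mapping
$$\widehat G(x,\xi):=(f(x)-\xi,\ G(x)),$$
with the cone $\mathbb R_+\times K$ and its interior point $(1,e)$.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold. For every $v\in\mathbb R^m$ there is a nonnegative convex $C^1$ function $Q_v$, positively homogeneous of degree two, such that, as $d\to0$,*
$$\begin{aligned}\eta(v+d)&=\eta(v)+g(v)^Td+Q_v(d)+o(\|d\|^2),\\ g(v+d)&=g(v)+\nabla Q_v(d)+o(\|d\|).\end{aligned}\tag{14}$$
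*Moreover, $\varphi$ and $h$ are twice epi-differentiable at every point for every subgradient.*

*Proof* Fix $v$ and $d$, and let $\eta_t$ be the quotient of Definition 2 for $\eta$ at $v$. We have $0\le\eta_t(d)\le\frac12\|M\|\|d\|^2$. We first show that $\eta_t(d)$ converges as $t\downarrow0$.

Take $c<\limsup_{t\downarrow0}\eta_t(d)$, and choose $t_k\downarrow0$ with $\eta_{t_k}(d)\ge c$. Let $x^k$ be a maximizer in (4) at $v+t_kd$. After passing to a subsequence, $x^k$ converges to a maximizer $\bar x$ at $v$. Put $\bar\xi:=f(\bar x)$ and
$$\Psi_t(x,\xi):=(v+td)^T(Ax-a)-\tfrac12\|Ax-a\|^2_{M^{-1}}-\xi.$$
This is a polynomial that is concave in $(x,\xi)$. Since $A\bar x-a=g(v)$, we have $\Psi_t(\bar x,\bar\xi)=\eta(v)+tg(v)^Td$. The sets
$$X_t:=\{(x,\xi):\Psi_t(x,\xi)\ge\Psi_t(\bar x,\bar\xi)+ct^2\}$$
form a semialgebraic family of convex sets, and $(x^k,f(x^k))\in X_{t_k}$.

Apply Theorem 1 with $\nu=3$, and use the concavity of $\Psi_t$. For every small $t$ we obtain a point $(x,\xi)$ near $(\bar x,\bar\xi)$ with
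$$\Psi_t(x,\xi)\ge\Psi_t(\bar x,\bar\xi)+\theta ct^2,\qquad f(x)\le\xi+t^3,\qquad G(x)\preceq t^3e.$$
Choose $\varepsilon>0$ with $G(x^0)\preceq-\varepsilon e$. The point $x':=x+(t^3/\varepsilon)(x^0-x)$ lies in $\mathcal F$, and $\|x'-x\|=O(t^3)$. Hence
$$\eta(v+td)\ge\Psi_t(x',f(x'))\ge\eta(v)+tg(v)^Td+\theta ct^2-O(t^3).$$
Thus $\liminf_{t\downarrow0}\eta_t(d)\ge\theta c$. Letting $\theta\uparrow1$ and letting $c$ increase to the upper limit, we see that $Q_v(d):=\lim_{t\downarrow0}\eta_t(d)$ exists.

The function $Q_v$ is nonnegative, convex and positively homogeneous of degree two. The gradients $\nabla\eta_t(d)=[g(v+td)-g(v)]/t$ vanish at $0$ and have a common Lipschitz constant. By the Arzelà–Ascoli theorem, $Q_v$ is $C^1$, and $(\eta_t,\nabla\eta_t)\to(Q_v,\nabla Q_v)$ uniformly on bounded sets. This is (14).

For the last assertion, let $y\in\partial\varphi(w)$, or equivalently $w\in\partial h(y)$. Put $v:=w+M^{-1}y$, so that $g(v)=y$. Let $\varphi_t$ be the quotient of $\varphi$ at $w$ for $y$, and let $h_t$ be the quotient of $h$ at $y$ for $w$. Direct substitution gives
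$$\eta_t(d)=\min_{d'}\big\{\varphi_t(d')+\tfrac12\|d'-d\|_M^2\big\},\qquad\varphi_t^*=h_t.$$
Hence $\eta_t^*=h_t+\frac12\|\cdot\|_{M^{-1}}^2$. Conjugation preserves epi-convergence of proper closed convex functions [26, Theorem 11.34]. So $\eta_t^*$ epi-converges, then so does $h_t$, and then so does $\varphi_t$. □

The same argument applies to remainders of any rational order.

**Theorem 3** *Suppose that Assumptions 1 and 2 hold and that (1) is strictly feasible. For every $d\in\mathbb R^m$ and every rational $q>1$, the limit*
$$\lim_{t\downarrow0}\frac{h(td)-h(0)-th'(0;d)}{t^q}$$
*exists in $[0,+\infty]$.*

*Proof* Choose $\hat d$ with $A\hat d=d$. Since $A$ has rank $m$ and (1) is strictly feasible, $h$ is finite near $0$, so $h'(0;d)$ is finite. The quotient is nonnegative by convexity. If its lower limit is $+\infty$, there is nothing to prove. Otherwise, let $c$ be a real number larger than the lower limit, and put
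$$X_t:=\{(x,\xi):Ax=a+td,\ \ \xi\le h(0)+th'(0;d)+ct^q\}.$$
There are $t_k\downarrow0$ and $x^k\in\mathcal F$ with $(x^k,f(x^k))\in X_{t_k}$. We may assume that $x^k\to\bar x$. Then $A\bar x=a$ and $f(\bar x)=h(0)$.

Apply Theorem 1 with $\nu>q$. For all small $t$ we obtain a point $x$ near $\bar x$ with
$$Ax=a+\theta td,\qquad f(x)\le h(0)+\theta th'(0;d)+\theta ct^q+t^\nu,\qquad G(x)\preceq t^\nu e.$$
Moving a fraction $O(t^\nu)$ of the way towards $x^0+\theta t\hat d$ gives a point of $\mathcal F$ and preserves the equation. Thus the upper limit of the quotient is at most $\theta^{1-q}c$. Let $\theta\uparrow1$ and let $c$ decrease to the lower limit. □

**Remark 1** If $A$ is a coordinate projection, then $h$ is the value function of a general jointly convex parametric problem. Theorems 2 and 3 are therefore not restricted to perturbations of a right-hand side. Also, the facts about semialgebraic sets in Sect. 2 hold in every polynomially bounded o-minimal structure, with real exponents $\gamma$ [12]. The proofs remain valid for cones $K$ definable in such a structure.

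### 3.4 Sharpness of the results

**Proposition 1** *For every finite $k$ there is a strictly feasible problem (1), with $m=1$, $K$ semialgebraic, $G$ affine, $\mathcal F$ bounded and $f$ convex of class $C^k$, for which $g$ is not directionally differentiable at $0$.*

*Proof* Take an integer $q\ge\max\{2,k+1\}$. Define $b(z):=z^q(1+\varepsilon\sin\ln z)$ for $z>0$ and $b(z):=0$ for $z\le0$. For small $\varepsilon>0$, the function $b$ is convex and of class $C^{q-1}$. With $x=(y,\xi,z)$, let $f(x):=\xi+b(z)$, $Ax:=y$, $a:=0$, $M:=1$, and
$$\mathcal F:=\{x:\ 0\le\xi\le1,\ \ 0\le z\le1,\ \ |y|^{2+2/q}\le\xi z\}.$$
This set is defined by an affine mapping $G$ and the product of $\mathbb R^2_+$ with the convex power cone
$$\{(y,\xi,z,\omega):\xi,z,\omega\ge0,\ |y|^{2q+2}\le\xi^qz^q\omega^2\}.$$
The point $(0,\frac12,\frac12)$ is strictly feasible.

Let $\hat\eta$ be the value of (4) without the bounds $\xi\le1$ and $z\le1$. Its maximizers satisfy $\frac12y^2+\xi+b(z)\le vy$, so they tend to $0$ with $v$. Hence $\eta=\hat\eta$ near $0$. For $\lambda=\exp(\pi q)$, the substitution $(y,\xi,z)\mapsto(\lambda y,\lambda^2\xi,\lambda^{2/q}z)$ gives $\hat\eta(\lambda v)=\lambda^2\hat\eta(v)$. Thus $\hat\eta(v)/v^2$ is periodic in $\ln v$ for $v>0$.

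If $b$ is replaced by its minorant $(1-\varepsilon)z^q$, the value becomes $cv^2$. It is attained at a unique point, at which $z=c'v^{2/q}$ with $c'>0$. Therefore $\hat\eta(v)\le cv^2$, with equality exactly when $\sin\ln(c'v^{2/q})=-1$. So the periodic function is not constant, and $\eta(v)/v^2$ has no limit as $v\downarrow0$.

Since $\eta(0)=g(0)=0$, the existence of $g'(0;1)$ would force this ratio to converge to $g'(0;1)/2$. □

**Example 1** Under Assumptions 1 and 2, $g$ need not be semismooth, even for $K=\mathbb R^3_+$. Let $\psi(y):=\varepsilon\exp(-1/y^2)\sin(1/y)$ and $\psi(0):=0$, with $\varepsilon>0$ so small that $|\psi''|\le2$. Take $x=(y,\xi)$, $f(x)=\xi$, $Ax=y$, $a=0$, $M=1$, and the constraints
$$y^2\le\xi,\qquad y^2+\psi(y)\le\xi,\qquad\xi\le1.$$
Near $0$ we have $h(y)=y^2+\max\{\psi(y),0\}$, and $g=(I+\partial h)^{-1}$. Thus $g'(0)=1/3$. The function $h$ has a kink at $1/(j\pi)$ for every large integer $j$, so $g$ is constant on open intervals that accumulate at $0$. On these intervals, $[g(v)-g(0)-g'(v)v]/v\to1/3$ as $v\downarrow0$. Semismoothness would require this limit to be $0$ [23].

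**Remark 2** Neither the Slater point nor the restriction on $K$ can simply be omitted. If $f=0$, $A=M=I$ and $a=0$, then $g$ is the projection onto $\mathcal F$. Shapiro [28] constructed a planar convex body whose projection is not directionally differentiable. Like every closed convex set, this body is the zero set of a nonnegative $C^\infty$ convex function [2]. It is also an affine section of a closed convex cone through an interior point of that cone.

## 4 Superlinear convergence without semismoothness or BD-regularity

By Example 1, the convergence theory of [14] does not cover our class of problems. We now show that the expansion (14) is enough. We take $M=I$, which is achieved by the substitutions $v\mapsto M^{1/2}v$ and $(A,a)\mapsto M^{-1/2}(A,a)$. One *evaluation* of $(\eta,g)$ means one exact solution of (4). Let $V^*$ be the set of minimizers of $\eta$.

**Assumption 3** The set $V^*$ is nonempty, and there are $\kappa,\delta>0$ such that $\operatorname{dist}(v,V^*)\le\kappa\|g(v)\|$ whenever $\|g(v)\|\le\delta$.

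This is the usual error bound of augmented Lagrangian theory. There it gives a linear rate for a fixed penalty parameter, and a superlinear rate when the penalty parameter tends to infinity [10, 25]. We keep the parameter fixed. Recent superlinear methods for nonsmooth problems rely on semismoothness [1], on sharp growth [9], or on higher derivatives [15]. None of these is available for $\eta$ in general.

Our method uses Euler's identity for the homogeneous function $Q_{\bar v}$ at a solution $\bar v$. Locating a minimizer through Euler's identity is an idea of Jacobson and Oksman [17]. The argument that each trial point either succeeds or raises a rank follows Charisopoulos and Davis [9].

**Algorithm 1** Choose $v^0\in\mathbb R^m$ and $R>0$. At iteration $k$, put $v:=v^k$, and stop if $g(v)=0$.

*Step 1.* Set $w_0:=v$. For $j=0,1,\dots$, do the following.

- Let $\mathcal A_j$ be the affine hull of $g(w_0),\dots,g(w_j)$, and let $b_j$ be its point of least norm.
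- Let $z_j$ be the point nearest to $v$ at which the affine functions
$$\ell_i(z):=\eta(w_i)+\tfrac12g(w_i)^T(z-w_i),\qquad i=0,\dots,j,$$
all take the same value.
- If $g(z_j)$ and $g(v-b_j)$ both lie in $\mathcal A_j$, go to Step 2. Otherwise, let $w_{j+1}$ be whichever of $z_j$ and $v-b_j$ has its gradient farther from $\mathcal A_j$, breaking ties arbitrarily.

*Step 2.* Call $z_j$ admissible if
$$\|z_j-v\|\le R\big(\|g(v)\|-2\|g(z_j)\|\big).\tag{15}$$
If there are admissible points, let $v^{k+1}$ be one with the smallest $\|g(z_j)\|$, and skip Step 3.

*Step 3.* Starting from $w=v$, repeat $w\leftarrow w-g(w)$ until $\|g(w)\|\le\|g(v)\|/4$. Set $v^{k+1}:=w$. Double $R$ as often as necessary to obtain $\|w-v\|\le R\|g(v)\|/4$.

The gradients $g(w_0),\dots,g(w_j)$ are affinely independent by construction. Hence $z_j$ is well defined, and Step 1 ends with $j\le m$. Since $z_0=v$ and $b_m=0$, Step 1 needs at most $2m$ new evaluations.

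**Lemma 5** *Let (14) hold at $\bar v\in V^*$. Let $v^k\to\bar v$ be any sequence with $r_k:=\|g(v^k)\|>0$ and $\|v^k-\bar v\|=O(r_k)$. Then, along a subsequence, Step 1 applied to $v^k$ generates a point $z^k$ among the $z_j$ such that*
$$\|g(z^k)\|=o(r_k),\qquad\|z^k-v^k\|\le\|v^k-\bar v\|+o(r_k).$$

*Proof* Step 1 commutes with the change of variables $v=\bar v+r_kd$, in which $\eta$ is replaced by
$$d\mapsto r_k^{-2}\big[\eta(\bar v+r_kd)-\eta(\bar v)\big].$$
By (14), these functions and their gradients converge to $Q:=Q_{\bar v}$ and $\nabla Q$, uniformly on bounded sets. We work in the new variables and pass to subsequences freely. In particular, the starting points converge to some $\bar d$.

Call stage $j$ *stable* if it is reached for all large $k$, the points $w_0,\dots,w_j$ converge, and the gradients of $Q$ at their limits $\bar w_0,\dots,\bar w_j$ are affinely independent. Stage $0$ is stable. At a stable stage, $\mathcal A_j$, $b_j$ and $z_j$ converge to the objects $\mathcal A$, $b$ and $z$ that Step 1 forms from $Q$ and the $\bar w_i$. If $\nabla Q(z)$ or $\nabla Q(\bar d-b)$ lies outside $\mathcal A$, then stage $j+1$ is stable along a subsequence. This cannot happen at $j=m$. So at some stable stage,
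$$\nabla Q(z)\in\mathcal A,\qquad\nabla Q(\bar d-b)\in\mathcal A.$$

We claim that $b=0$. We have $y^Tb=\|b\|^2$ for every $y\in\mathcal A$. Hence the derivative of the convex function $\sigma\mapsto Q(\bar d-\sigma b)$ equals $-\|b\|^2$ at both $\sigma=0$ and $\sigma=1$. The function is therefore affine on $[0,1]$ with this slope. On the other hand, $\sqrt Q$ is convex, because $Q$ is nonnegative, convex and positively homogeneous of degree two [24, Corollary 15.3.1]. The square root of a nonconstant nonnegative affine function is strictly concave. Thus $b=0$, that is, $0\in\mathcal A$.

By Euler's identity, $2Q(\bar w_i)=\nabla Q(\bar w_i)^T\bar w_i$. The limiting affine functions are therefore $\ell_i(d)=\frac12\nabla Q(\bar w_i)^Td$. They all agree at $0$, so $\|z-\bar d\|\le\|\bar d\|$. They also agree at $z$, so $y\mapsto y^Tz$ is constant on $\mathcal A$. The constant is zero because $0\in\mathcal A$. Consequently $2Q(z)=\nabla Q(z)^Tz=0$. Thus $z$ minimizes $Q$, and $\nabla Q(z)=0$. Returning to the original variables proves the lemma. □

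**Theorem 4** *Suppose that Assumptions 1–3 hold. From any starting point, Algorithm 1 either stops at a point of $V^*$ or generates a sequence converging to some $\bar v\in V^*$ with*
$$\frac{\|v^{k+1}-\bar v\|}{\|v^k-\bar v\|}\to0.$$
*Step 3 is used only finitely often, so each sufficiently late iteration needs at most $2m$ evaluations. If $x^k$ solves (4) at $v^k$, then $\|Ax^k-a\|$ and $|f(x^k)-h(0)|$ are $O(\|v^k-\bar v\|)$.*

*Proof* The iteration in Step 3 is the proximal point method for $\varphi$. It satisfies
$$\|w-g(w)-v^*\|^2\le\|w-v^*\|^2-\|g(w)\|^2\qquad\text{for all }v^*\in V^*;$$
see [25]. Hence Step 3 terminates, and its output satisfies $\|w-v\|\le2\operatorname{dist}(v,V^*)$.

Suppose that the algorithm does not stop, and put $r_k:=\|g(v^k)\|$. Steps 2 and 3 both give $r_{k+1}\le r_k/2$. For large $k$, Assumption 3 shows that $R$ can be doubled only when $R<8\kappa$. So $R$ is eventually constant. From then on, both steps give
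$$\|v^{k+1}-v^k\|\le R(r_k-2r_{k+1}).$$
Summing these inequalities shows that $v^k$ converges to some $\bar v\in V^*$, and that
$$r_k\le\|v^k-\bar v\|\le R(r_k-r_{k+1}).\tag{16}$$
The first inequality holds because $g$ is nonexpansive. If iteration $k$ uses Step 3, then also
$$\|v^k-\bar v\|\le Rr_k/4+Rr_{k+1}\le Rr_k/2.$$

Fix $c\in(0,\frac12]$. Suppose that infinitely many iterations either use Step 3 or have $r_{k+1}\ge cr_k$. For all sufficiently late iterations of this kind, $\|v^k-\bar v\|\le(1-c)Rr_k$. By Theorem 2 and Lemma 5, along a subsequence of them Step 1 generates points $z^k$ with
$$\|g(z^k)\|=o(r_k),\qquad\|z^k-v^k\|\le(1-c)Rr_k+o(r_k).$$
These points satisfy (15) for large $k$. So Step 3 is not used and $r_{k+1}=o(r_k)$, a contradiction.

Hence Step 3 is used only finitely often, and $r_{k+1}/r_k\to0$. By (16), the convergence is Q-superlinear.

Finally, $Ax^k-a=g(v^k)$, and $\eta(\bar v)=\min\varphi=-h(0)$. By (4),
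$$f(x^k)-h(0)=(v^k)^Tg(v^k)-\tfrac12r_k^2-\big(\eta(v^k)-\eta(\bar v)\big)=O(\|v^k-\bar v\|).\qquad\square$$

For the programs studied in [19], the error bound follows from strict feasibility. The argument is standard, and we include it for completeness.

**Proposition 2** *Let $K=\mathbb R^l_+$ and $G=(f_1,\dots,f_l)$. If Assumptions 1 and 2 hold and (1) is strictly feasible, then Assumption 3 holds.*

*Proof* Restricting (2) to a small ball around $x^0$ gives $\varphi(v)\ge c_0\|v\|-C$ with $c_0>0$. So $V^*$ is nonempty and compact. Let $\bar x$ solve (1). By the Slater condition, the normal cone to $\mathcal F$ at $\bar x$ is the polyhedral cone $\mathcal N$ generated by the gradients of the active constraints. Since $\min\varphi=-f(\bar x)$,
$$V^*=\{v:A^Tv-\nabla f(\bar x)\in\mathcal N\}.$$

Let $v$ range over a bounded set. Put $u:=A^Tv-\nabla f(\bar x)$, and let $w$ be the projection of $u$ onto the polar cone of $\mathcal N$. Then $u^Tw=\|w\|^2$ and $\|w\|=\operatorname{dist}(u,\mathcal N)$. Hoffman's error bound for linear inequalities [16] gives $\operatorname{dist}(v,V^*)\le C\|w\|$.

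For $0<\tau\le\tau_0$, with $\tau_0$ independent of $v$, we have $f_i(\bar x+\tau w)\le C\tau^2\|w\|^2$ for all $i$. Moving towards $x^0$ gives a point $x\in\mathcal F$ with $\|x-\bar x-\tau w\|\le C\tau^2\|w\|^2$. Hence
$$\varphi(v)-\min\varphi\ge u^T(x-\bar x)-C\|x-\bar x\|^2\ge(\tau-C'\tau^2)\|w\|^2.$$
Fixing a small $\tau$, we obtain $\varphi(v)-\min\varphi\ge c\operatorname{dist}(v,V^*)^2$ on the bounded set, for some $c>0$.

Now let $\|g(v)\|\le c_0/2$ and put $p:=v-g(v)$, so that $g(v)\in\partial\varphi(p)$. The inequalities $c_0\|p\|-C\le\varphi(p)\le\varphi(0)+g(v)^Tp$ confine $p$ to a fixed bounded set. Therefore
$$c\operatorname{dist}(p,V^*)^2\le\varphi(p)-\min\varphi\le\|g(v)\|\operatorname{dist}(p,V^*).$$
It follows that $\operatorname{dist}(v,V^*)\le(1+1/c)\|g(v)\|$. □

**Corollary 1** *Let $f,f_1,\dots,f_l$ be convex functions of class $C^\infty$, let $A$ have full row rank, and let $\{x:f_i(x)\le0,\ i=1,\dots,l\}$ be bounded. Suppose that some $x^0$ satisfies $Ax^0=a$ and $f_i(x^0)<0$ for all $i$. Then, from every starting point, Algorithm 1 either stops at a dual solution or converges to one Q-superlinearly.*

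## 5 Conclusion

For convex programs with $C^\infty$ data, a semialgebraic cone, and a bounded constraint set with a Slater point, the Moreau–Yosida regularization of the Lagrangian-dual function always has a second-order directional expansion. Constant rank and second-order sufficient conditions, such as those of [19], give the stronger property of piecewise smoothness. They are not needed for the expansion. Nor are they needed for superlinear convergence, which holds under a dual error bound and hence, for ordinary inequality constraints, under strict feasibility.

Several questions remain. Our proof gives no closed formula for $Q_v$. Theorem 4 counts exact solutions of (4) and gives no order of convergence, so an inexact version would be useful. For nonpolyhedral cones, we do not know whether Assumption 3 can be weakened.
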